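# The cost of restoring the polynomial structure after deflation in the quartic eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** After two deflation steps, the quartic eigensolver `kvarteig` of Drmač and Šain Glibić loses the companion structure of its linearization, and its authors ask for a transformation that restores it. We give lower bounds on the worst-case cost of doing so. Suppose that the restored polynomial must keep the right eigenvectors and is subject to relative errors of size $u$. For a well scaled $2\times2$ quartic, every choice then has a worst-case norm-wise backward error of order at least $\sqrt u$. For a graded $2\times 2$ quartic, the column-wise backward error is bounded below by an absolute constant. If arbitrary equivalences are allowed, without adding dense columns, the growth factor is still unbounded on a family of nearly singular quartics. The bound $\sqrt u$ is sharp: it can be attained for every regular quartic, with a constant independent of the dimension and of the number of deflated eigenvalues.

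## 1 Introduction and preliminaries

We consider the quartic eigenvalue problem
$$P(\lambda)x\equiv(\lambda^4A+\lambda^3B+\lambda^2C+\lambda D+E)x=0,\qquad A,\dots,E\in\mathbb C^{n\times n},$$
where $P$ is regular. The algorithm `kvarteig` [4] removes zero and infinite eigenvalues from a linearization before calling the QZ algorithm, following the approach of [8, 11]. Its first two rank decisions are made on the coefficients of $P$. These steps have a mixed error analysis with column-wise backward errors [4, Theorem 1].

Later steps act on an unstructured pencil. In [4, §3.2.4], Drmač and Šain Glibić pose the problem of restoring the structure by an equivalence transformation, so that further steps could be treated like the first ones. We study how accurately this can be done.

For a matrix polynomial we put $\|P\|=\max_{|z|=1}\|P(z)\|_2$. For bounded degree this is equivalent to the largest coefficient norm. The constants hidden in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute, and $c$ denotes a sufficiently small absolute positive constant.

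### 1.1 The structure of the linearization

Let $\Lambda_d(\lambda)=(\lambda^d,\dots,\lambda,1)$. Let $K_d(\lambda)$ be the $(d+1)\times d$ pencil with $-1$ on the diagonal and $\lambda$ on the subdiagonal, so that $\Lambda_dK_d=0$. After interchanging its two middle block rows and block columns, the linearization of [4] reads
$$L_P(\lambda)=\begin{pmatrix}\lambda A+B&-I&0&0\\0&\lambda I&-I&0\\ \lambda C+D&0&\lambda I&-I\\E&0&0&\lambda I\end{pmatrix}=\big(M_P(\lambda)\;\;K_3(\lambda)\otimes I_n\big).$$

Deflating $r_0$ zero and $r_\infty$ infinite eigenvalues leaves a pencil $\mathcal D$ of order $N=4n-r_0-r_\infty$ with
$$L_P(\lambda)Z_1=Q_1\mathcal D(\lambda),\qquad Z_1^*Z_1=Q_1^*Q_1=I_N.\tag{1}$$

Since $N$ need not be a multiple of $n$, we allow rows of different degrees. A *trimmed companion pencil* with grades $d_1,\dots,d_m\ge1$, $\sum d_i=N$, is
$$L(\lambda)=\big(M(\lambda)\;\;K_{\mathbf d}(\lambda)\big),\qquad K_{\mathbf d}=\bigoplus_iK_{d_i-1},\tag{2}$$
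where the $m$ *dense columns* $M$ form an arbitrary $N\times m$ pencil. With $\Lambda_{\mathbf d}=\bigoplus_i\Lambda_{d_i-1}$, it linearizes $G=\Lambda_{\mathbf d}M$, whose $i$th row has degree at most $d_i$.

### 1.2 Backward errors of a restored problem

The most direct way to restore the structure is to keep the unknown $x$ and divide out the deflated eigenvalues.

Call an $n\times n$ polynomial $G$ a *candidate* if its rows have degrees at most $d_1,\dots,d_n$, for some grades $d_i\geq 0$ with $\sum d_i=N$. A row of grade zero is a constant constraint on $x$. Call a polynomial $F$ a *cofactor* of $G$ if $\deg FG\le4$ and $\det F$ is a nonzero constant multiple of $\lambda^{r_0}$. The quartic $FG$ then has the same finite nonzero right eigenpairs as $G$. If it is regular, it has at least $r_0$ zero and $r_\infty$ infinite eigenvalues.

With infima over all cofactors, the norm-wise and column-wise backward errors are
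$$\beta(P,G)=\inf_F\frac{\|FG-P\|}{\|P\|},$$
$$\beta_{\rm col}(P,G)=\inf_F\,\inf\{\eta\geq 0:\ \|(FG-P)_i(:,j)\|\le\eta\|P_i(:,j)\|\text{ for all }i,j\},$$
where the subscript $i$ selects the coefficient of $\lambda^i$. Neither quantity changes when the rows of $G$ are scaled.

Storing $G$, or passing it to a further backward stable step, perturbs it at the level of the roundoff unit $u$. We therefore measure the backward errors of $G$ and of such perturbations of $G$. A mixed stability statement would be empty here, because a rounded exact quotient is always close to an exact quotient.

### 1.3 Minimal bases and earlier work

A polynomial basis of a rational subspace is *minimal* if its sum of degrees is least. A polynomial matrix is *row reduced* if the leading coefficients of its rows are linearly independent. We use three results of Forney [5], and their transposes.

- **(F1)** The rows of $H$ form a minimal basis if and only if $H$ is row reduced and $H(z)$ has full row rank for all $z\in\mathbb C$.
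- **(F2)** Minimal bases of a subspace and of its annihilator have the same sum of degrees.
- **(F3)** If $H$ is row reduced with row degrees $d_i$, then $\deg(fH)=\max_i(\deg f_i+d_i)$ for polynomial rows $f$. If $H$ is a minimal basis and $fH$ is a polynomial, then so is $f$.

Divisors of matrix polynomials are treated in [7], and trimmed linearizations in [1]. Structure preserving deflation of quadratics, which changes the eigenvectors, is developed in [10]. Van Dooren and Dopico [12] show that Sylvester matrices generically have full rank, and use their smallest singular values to measure the robustness of minimal bases. Proposition 1 below is a quantitative form of this genericity for the pencils that arise in deflation. Recent work on coefficient-wise stability [9] concerns the scaling of the undeflated linearization.

Our examples use a classical mechanism, the instability of indices that differ by two, which goes back to Gohberg and Krein [6]. We know of no earlier lower bound that covers all restorations of a deflated problem.

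## 2 How far can the structure be restored?

One step costs nothing. Let $Q_E$ be unitary, and let the last $r_0$ rows of $Q_E^*E$ vanish. Then
$$G=\operatorname{diag}(I,\lambda^{-1}I_{r_0})\,Q_E^*P$$
is a candidate. Relative errors of size at most $u$ in its scalar coefficients give $\beta_{\rm col}\le u$.

After two steps the situation is different. All lower bounds in the table use $n=2$ and a single Jordan block of size two at zero.

| Restoration | Measure | Worst-case lower bound | Upper bound |
|---|---|---|---|
| same eigenvectors | $\beta$ | $u^{1/2}$ | $u^{1/2}$ |
| same eigenvectors | $\beta_{\rm col}$ | a constant | — |
| any equivalence, grades differing by at most one | $\varepsilon+u\rho$ | $u^{1/2}$ | $u^{1/2}$ |
| any equivalence, any grades | $\varepsilon+u\rho$ | $u^{2/3}$ | $u^{1/2}$ |

In the last two rows, at most $n$ dense columns are allowed, $\varepsilon$ is the truncation error and $\rho$ is the growth factor defined in §4.

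### 2.1 Outline of the paper

In §3 we prove the lower bounds for restorations that keep the eigenvectors. General equivalences are treated in §4. The upper bounds are proved in §5.

## 3 Restoration that keeps the eigenvectors

In this section $n=2$, $r_0=2$, $r_\infty=0$, and
$$q(\lambda)=\lambda^2+\lambda+1,\qquad h(\lambda)=\lambda^4+\lambda^3+\lambda^2+\lambda+1.$$

### 3.1 An illustrative example

For small $\tau>0$ let
$$P^\tau(\lambda)=\begin{pmatrix}\tau\lambda&\lambda^2q\\h&0\end{pmatrix}S,\qquad S=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.\tag{3}$$
All five coefficients have norm close to $\sqrt2$, and $A$ is a multiple of an orthogonal matrix. Since $\det P^\tau=2\lambda^2qh$, the six nonzero eigenvalues are simple and uniformly well conditioned.

The first two rank decisions of `kvarteig` are unambiguous. Up to row signs, they concern the rank one matrices $\left(\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}\tau&\tau\\1&1\end{smallmatrix}\right)$.

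Exact division gives
$$P^\tau=\begin{pmatrix}\lambda&0\\1/\tau&-\lambda/\tau\end{pmatrix}\cdot\begin{pmatrix}\tau&\lambda q\\-\tau(h-1)/\lambda&q\end{pmatrix}S.$$
The quotient has grades $(3,3)$, and the cofactor amplifies its errors by $1/\tau$. Alternatively, setting $\tau$ to zero gives a quotient with grades $(2,4)$, at the cost of an error of order $\tau$. The two errors balance at $\tau=\sqrt u$. We now show that no other candidate does better.

### 3.2 The quotients after two steps

**Lemma 1.** *Let $G$ be a candidate with cofactor $F$. Suppose that $\widetilde P=FG$ has a nonsingular coefficient of $\lambda^4$, and that $\widetilde Ev=e_2$ and $\sigma:=e_1^T\widetilde Dv\ne0$ for some vector $v$. Let $p_1,p_2$ be the rows of $\widetilde P$. Then the rows of $G$ are*
$$a_i\,\frac{p_1}{\lambda}+b_i\,\frac{p_1-\sigma\lambda p_2}{\lambda^2},\qquad i=1,2,\tag{4}$$
*with constants $(a_i,b_i)\neq(0,0)$. Both fractions are polynomials.*

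*Proof.* We have $\deg\det G=6=d_1+d_2$, so $G$ is row reduced with row degrees $d_i$. By (F3), column $i$ of $F$ has degree at most $4-d_i$.

If $(d_1,d_2)\ne(3,3)$, then $F$ has a nonzero constant column. Let the constant row $y\neq0$ annihilate it. The other entry of $yF$ is a multiple of $\det F$, so $\lambda^2$ divides $y\widetilde P$. This is impossible, because $\widetilde Ev$ and $\widetilde Dv$ are independent.

Hence $F$ is a pencil. Its determinant shows that $F=(\lambda I+\mathcal N)F_1$, with $F_1$ nonsingular and $\mathcal N^2=0$. Thus
$$F_1G=\lambda^{-2}(\lambda I-\mathcal N)\widetilde P.$$
This is a polynomial, so $\mathcal N\widetilde E=0$ and $\mathcal N\widetilde D=\widetilde E$. Applying both identities to $v$ gives $\mathcal N=\sigma^{-1}e_2e_1^T$, and (4) follows. ∎

### 3.3 Well scaled coefficients

**Theorem 1.** *Let $0<u\le c$ and $\tau=\sqrt u$. Let $G$ be any candidate for (3), and obtain $\widehat G$ by multiplying its $(1,1)$ entry by $1+u$. Then*
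$$\max\{\beta(P^\tau,G),\ \beta(P^\tau,\widehat G)\}\gtrsim\sqrt u.$$

*Proof.* Suppose that both backward errors are below $\eta$. We may assume $\eta\le c\tau$. Choose a cofactor with $\widetilde P=FG=P^\tau+O(\eta)$.

For $v=(\tfrac12,\tfrac12)^T$ we have $Ev=e_2$ and $Dv=(\tau,1)^T$. After multiplying $F$ from the left by a constant matrix $I+O(\eta)$, we may assume $\widetilde Ev=e_2$. Then Lemma 1 applies with $\sigma=\tau+O(\eta)\neq0$.

Scale the rows of $G$ so that $|a_i|+|b_i|=1$, and put $\ell_i=a_i\lambda+b_i$. Since $p_1=\lambda^2q\,(1,-1)+O(\tau)$, formula (4) gives
$$G=q\begin{pmatrix}\ell_1&-\ell_1\\ \ell_2&-\ell_2\end{pmatrix}+O(\tau).$$
Consequently $\det G=O(\tau)$, and
$$\det\widehat G-\det G=uG_{11}G_{22}=-u\big(\ell_1\ell_2q^2+O(\tau)\big).\tag{5}$$
In particular $\det\widehat G=O(\tau)$.

By the assumption on the backward errors, each of the two determinants is a constant multiple of a polynomial $qh+O(\eta)$. Both constants are $O(\tau)$, so both determinants are $O(\tau\eta)$ at the four roots of $h$.

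Each $\ell_i$ is bounded below by an absolute constant at three or more of these roots. Hence $|\ell_1\ell_2q^2|\gtrsim1$ at one of them. Evaluating (5) there gives $u\lesssim\tau\eta$, that is, $\eta\gtrsim\sqrt u$. ∎

**Remark 1.** For $\widehat G$, the proof uses only the roots of its determinant. So if $\beta(P^\tau,G)\le c\sqrt u$, the eigenvalues of $\widehat G$ cannot match the six nonzero eigenvalues of $P^\tau$ to within $c\sqrt u$. The loss is visible in well conditioned eigenvalues.

### 3.4 Graded coefficients

For small $t>0$ consider
$$P^{[t]}(\lambda)=\begin{pmatrix}\lambda&\lambda^4+t\lambda^3+t^2\lambda^2+t^4\lambda\\h&t^4\end{pmatrix}.\tag{6}$$
Here $\operatorname{rank}E=1$ and $\det P^{[t]}=-(t^2+t^4)\lambda^2+O(\lambda^3)$. Thus zero again has one Jordan block of size two.

All coefficient norms are of order one. Corresponding columns of $D$ and $E$ have comparable norms, which is the favorable case of [4, Theorem 1].

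**Theorem 2.** *Let $0<u\le1$ and $0<t\le cu$. For every candidate $G$ for (6) there is a $\widehat G$, obtained by multiplying one scalar coefficient of $G$ by $1+u$, such that*
$$\max\{\beta_{\rm col}(P^{[t]},G),\ \beta_{\rm col}(P^{[t]},\widehat G)\}\ge c.$$

*Proof.* Suppose that $G$ and all such $\widehat G$ have column-wise backward errors below $c$. Note that $t\le c$.

Let $\widetilde P$ be any quartic within column-wise distance $c$ of (6). For $|\zeta|\le2$,
$$\widetilde P(t\zeta)\begin{pmatrix}1&0\\0&t^{-4}\end{pmatrix}=\begin{pmatrix}0&\zeta^2q(\zeta)\\1&1\end{pmatrix}+O(c).\tag{7}$$
Rouché's theorem and the second row of (7) show that, for each root $\omega$ of $q$, the quartic $\widetilde P$ has an eigenpair
$$\lambda=t\zeta,\quad \zeta=\omega+O(c),\qquad x=(O(t^4),\,1)^T.\tag{8}$$
Hence $G$ and every $\widehat G$ have eigenpairs of the form (8).

Now take $\widetilde P=FG$. Multiplying $F$ from the left by a constant matrix $I+O(c)$ preserves (7) and achieves $\widetilde Ee_1=e_2$. Lemma 1 applies with $\sigma=1+O(c)$. Scale the rows of $G$ so that $|a_i|+|b_i|=1$, and put
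$$m_i=|a_i|+|b_i|/t\ge1.$$
By (4), the first column of $G$ has bounded coefficients. By (4) and (7) on the unit circle, the cubics $\gamma_i(\zeta)=t^{-3}G_{i2}(t\zeta)$ satisfy
$$\gamma_i(\zeta)=(a_i\zeta+b_i/t)\,q(\zeta)+O(cm_i).\tag{9}$$

The largest term $\kappa\zeta^j$ of $\gamma_1$ has $|\kappa|\gtrsim m_1$. Define $\widehat G$ by multiplying the corresponding coefficient of $G_{12}$ by $1+u$.

One of the two roots $\omega$ of $q$ satisfies $|a_2\omega+b_2/t|\gtrsim m_2$. Let $t\zeta_0$ and $t\zeta_1$ be the eigenvalues (8) of $G$ and $\widehat G$ for this root. The eigenvector equations give
$$|\gamma_2(\zeta_0)|+|\gamma_2(\zeta_1)|\lesssim t,\qquad |\gamma_1(\zeta_0)|+|\gamma_1(\zeta_1)+u\kappa\zeta_1^j|\lesssim t.$$

By (9), $|\gamma_2'(\omega)|\gtrsim m_2$ and $|\gamma_2''|\lesssim m_2$ near $\omega$. The first inequality therefore yields $|\zeta_0-\zeta_1|\lesssim t$. Since $|\gamma_1'|\lesssim m_1$, the second yields $um_1\lesssim t+tm_1$. Thus $u\lesssim t$, which contradicts $t\le cu$ for small $c$. ∎

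**Remark 2.** The quantity $\beta_{\rm col}$ and relative coefficient perturbations are invariant under parameter scaling and column scaling. Neither scaling can remove the obstruction.

## 4 General equivalence transformations

We now allow the eigenvectors to change. A general restoration of the deflated pencil (1) is a factorization
$$\mathcal D(\lambda)+\Delta(\lambda)=U\,L(\lambda)\,V,\tag{10}$$
where $U,V$ are constant and nonsingular, and $L$ has the form (2) with $m\le n$. Some bound on $m$ is needed, since every pencil has the form (2) with $m=N$.

Let $\varepsilon=\|\Delta\|$ be the truncation error and $\rho=\|U\|\|L\|\|V\|$ the growth factor. When the factors carry norm-wise relative errors $u$, the standard bound on the error in $\mathcal D$ is of order $\varepsilon+u\rho$.

Consider
$$P(\lambda)=(\lambda^3-1)\,\Theta(\lambda),\qquad\Theta(\lambda)=\begin{pmatrix}\tau\lambda&0\\1&\lambda\end{pmatrix},\tag{11}$$
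and deflate its double zero eigenvalue. The $6\times6$ pencil $\mathcal D$ is unique up to unitary equivalence.

**Theorem 3.** *Let $0<\tau\le c$, and let (10) be a restoration for (11) with $\varepsilon\le c\tau$.*

1. *If all grades are at least three, then $\rho\gtrsim1/\tau$.*
2. *Otherwise $\varepsilon\rho\gtrsim\tau$.*

*In particular, every exact restoration has $\rho\gtrsim1/\tau$.*

*Proof.* We first compute $\mathcal D$. Identify the range space of $L_P$ with vector polynomials in $\mu$ of degree at most three, by means of $\Lambda_3(\mu)\otimes I_2$. Identify its domain with pairs $(x,w)$, where $x\in\mathbb C^2$ and $\deg w\le2$. Since $C=0$,
$$L_P(\lambda)(x,w)=P(\mu)x+(\lambda-\mu)\big(\mu^3Ax+w(\mu)\big).$$
For $s=s_2\mu^2+s_1\mu+s_0$, put $x=s_2$ and $w=\Theta(\mu)s-\mu^3As_2$. Then
$$L_P(\lambda)(x,w)=\Theta(\mu)(\lambda s-\mathcal Cs),\qquad \mathcal Cs=\mu s\bmod(\mu^3-1).$$
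These vectors span the deflating subspace of the nonzero eigenvalues.

Write $s=(a,b)^T$ and $f=a+\mu b$, so that $\Theta s=(\tau\mu a,f)^T$. Use the coordinates $(a_2,\tau a_1,f_3,f_2,f_1,f_0)$ in the domain and $(\tau a_2,\tau a_1,f_3,f_2,f_1,f_0)$ in the range. They are orthonormal except for a factor $\sqrt{1+\tau^2}$ on $f_0$, which affects only the constants. So we may take
$$\mathcal D(\lambda)=\begin{pmatrix}\tau\lambda&-1&0&0&0&0\\0&\lambda&0&0&0&-\tau\\1&0&\lambda&-1&0&0\\0&0&0&\lambda&-1&0\\0&0&-1&0&\lambda&-1\\-1&0&0&0&0&\lambda\end{pmatrix}.$$

This pencil has four properties.

- **(a)** $\|\mathcal Dv\|\gtrsim\|v\|$ and $\|y\mathcal D\|\gtrsim\|y\|$ for constant vectors. Indeed, at $\tau=0$ there is no constant null vector on either side.
- **(b)** The row $y_0=(\lambda,1,0,0,0,0)$ satisfies $y_0\mathcal D=O(\tau)$.
- **(c)** $\ker\mathcal D(\omega)$ has dimension two at each cube root of unity $\omega$, because $\mathcal D$ is equivalent to $\lambda I-\mathcal C$.
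- **(d)** $\|y\mathcal D\|\gtrsim\tau\|y\|$ for rows $y$ of degree at most one. Indeed, $\mathcal C$ is a permutation of order three, the domain coordinate map is bounded, and the range coordinate map has inverse $O(1/\tau)$. Hence $\|\mathcal D(\pm\mathrm i)^{-1}\|\lesssim1/\tau$.

Next we normalize (10). We have $\|L\|\ge1$. Divide $M$ by $\|L\|$, multiply the first $m$ rows of $V$ by $\|L\|$, and move a scalar from $V$ to $U$. This gives
$$\|L\|\lesssim1,\qquad\|V\|=1,\qquad\|U\|\le\rho.$$
Property (a) persists for $\mathcal D+\Delta$, so $\|U^{-1}\|\lesssim1$ and $\|V^{-1}\|\lesssim\rho$.

*Case 1: all grades are at least three.* Then $K_{\mathbf d}$ has no left null vector of degree at most one. By (b),
$$1\lesssim\|y_0U\|\lesssim\|y_0UL\|\le\|y_0(\mathcal D+\Delta)\|\,\|V^{-1}\|\lesssim\tau\rho.$$

*Case 2: $m=2$ and, say, $d_1\le2$.* Let $\ell$ be the first row of $\Lambda_{\mathbf d}$. Then $\ell L=(g,0)$, where the $1\times2$ row $g$ has degree at most two. Let $V_1$ consist of the first two rows of $V$, and put $y=\ell U^{-1}$. Then $\deg y\le1$ and
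$$y(\mathcal D+\Delta)=gV_1.$$
By (d), $\|g\|\gtrsim\tau\|y\|$. Since $\deg g\le2$, some cube root of unity $\omega$ has $\|g(\omega)\|\gtrsim\tau\|y\|$.

Let $Z_\omega$ be an orthonormal basis of $\ker\mathcal D(\omega)$. Then $\|g(\omega)V_1Z_\omega\|\lesssim\varepsilon\|y\|$. By (c), the matrix $V_1Z_\omega$ is square. Hence there is a unit vector $z\in\ker\mathcal D(\omega)$ with $\|V_1z\|\lesssim\varepsilon/\tau$.

Moreover, $L(\omega)Vz=U^{-1}\Delta(\omega)z=O(\varepsilon)$ and $\sigma_{\min}(K_{\mathbf d}(\omega))\gtrsim1$. So the other components of $Vz$ are also $O(\varepsilon/\tau)$. Therefore
$$1\le\|V^{-1}\|\,\|Vz\|\lesssim\rho\,\varepsilon/\tau.\qquad∎$$

**Corollary 1.** *Let $u$ be sufficiently small. For (11) with $\tau=u^{1/3}$, every restoration (10) has $\varepsilon+u\rho\gtrsim u^{2/3}$. For $\tau=u^{1/2}$, every restoration whose grades differ by at most one has $\varepsilon+u\rho\gtrsim u^{1/2}$.*

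*Proof.* For the first claim we may assume $\varepsilon\le\tau^2$, and then both cases of Theorem 3 give $\rho\gtrsim1/\tau$. For the second we may assume $\varepsilon\le c\tau$. The grades are $(3,3)$ or $(6)$, so Case 1 applies. ∎

**Remark 3.** Unlike (3), the quartic (11) is within $O(\tau)$ of a singular polynomial. We claim no lower bound for general equivalences when $P$ is far from singular.

## 5 Backward error analysis: the upper bounds

The examples above have one small parameter. A large problem may have many, on scales with no gap between them, and it may need many deflation steps. We show that this causes no further loss in the norm-wise sense.

**Theorem 4.** *Let $P$ be a regular $n\times n$ quartic with $\|P\|=1$, and let $0<\varepsilon\le c$. Let $r_0$ and $r_\infty$ be at most the algebraic multiplicities of $0$ and $\infty$, with $r_0+r_\infty\ge1$.*

1. *There are a candidate $G$, with grades differing by at most one, and a cofactor $F$, with column degrees at most $4-d_i$, such that*
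$$\|FG-P\|\lesssim\varepsilon,\qquad\|F\|\,\|G\|\lesssim1/\varepsilon.$$
2. *Every deflated pencil (1) has a restoration (10), with grades at most four and differing by at most one, such that $\|\Delta\|\lesssim\varepsilon$ and $\rho\lesssim1/\varepsilon$.*

Take $\varepsilon=\sqrt u$. Part 1 then gives $\beta(P,\widehat G)\lesssim\sqrt u$ for every $\widehat G$ with the same grades and $\|\widehat G-G\|\le u\|G\|$. This matches Theorem 1. Part 2 matches the second claim of Corollary 1.

The proof makes a Sylvester matrix well conditioned by a small perturbation of the underlying pencil. Raising its small singular values directly would destroy its structure. We use a bounded number of structured corrections instead, each supplied by the following lemma.

### 5.1 One structured correction

**Lemma 2.** *Let $T:\mathcal X\to\mathcal Y$, $\mathcal R:\mathcal X\to\mathbb C^m$ and $\mathcal L:\mathbb C^m\to\mathcal Y$ be linear maps of finite-dimensional Hilbert spaces, and let $\varepsilon,\theta>0$. There is a unitary $\Omega$ such that $T'=T+\varepsilon\mathcal L\Omega\mathcal R$ satisfies at least one of*
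$$\|\mathcal Rx\|\le\theta\|x\|+\frac{\|T'x\|}{\theta\varepsilon}\quad\text{for all }x,\tag{12}$$
$$\|\mathcal L^*y\|\le\theta\|y\|+\frac{\|T'^*y\|}{\theta\varepsilon}\quad\text{for all }y.\tag{13}$$

*Proof.* Replacing $T$ by $T/\varepsilon$, assume $\varepsilon=1$. For $w,v\in\mathbb C^m$ define
$$\xi=(\mathcal Rx,\,w),\qquad b(x,w)=\theta^2\|x\|^2+\theta^{-2}\|Tx+\mathcal Lw\|^2,$$
$$\xi'=(-v,\,\mathcal L^*y),\qquad b'(y,v)=\theta^2\|y\|^2+\theta^{-2}\|T^*y+\mathcal R^*v\|^2.$$
By the Cauchy–Schwarz inequality,
$$|\langle\xi,\xi'\rangle|=|\langle Tx+\mathcal Lw,y\rangle-\langle x,T^*y+\mathcal R^*v\rangle|\le\sqrt{bb'}.\tag{14}$$

Suppose that the Hermitian forms $\|\xi\|^2-b$ and $\|\xi'\|^2-b'$ are both positive definite on subspaces of dimension $m+1$. The maps $\xi$ and $\xi'$ are injective on these subspaces, so their images in $\mathbb C^{2m}$ share a nonzero vector. This contradicts (14). Hence one of the two forms has at most $m$ positive eigenvalues.

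Assume it is the first. The forms $\|\xi\|^2$ and $b$ are semidefinite and have a definite sum, so they can be diagonalized simultaneously. At most $m$ vectors of the diagonalizing basis satisfy $\|\xi\|^2>b$. Let $\mathcal P\subset\mathbb C^{2m}$ be an $m$-dimensional subspace containing their images under $\xi$. Expanding in this basis gives
$$\operatorname{dist}(\xi,\mathcal P)^2\le b(x,w)\qquad\text{for all }x,w.$$

Write $\mathcal P=\ker(X_1\;X_2)$, where the $m\times2m$ matrix has orthonormal rows. Take polar decompositions $X_i=H_i\Omega_i$. Then $H_1^2+H_2^2=I$, so $H_1+H_2\succeq I$. Choose $\Omega=\Omega_2^*\Omega_1$ and $w=\Omega\mathcal Rx$. Then
$$\|\mathcal Rx\|\le\|(H_1+H_2)\Omega_1\mathcal Rx\|=\operatorname{dist}(\xi,\mathcal P)\le\theta\|x\|+\theta^{-1}\|T'x\|,$$
which is (12).

If instead the second form has at most $m$ positive eigenvalues, the same argument for the adjoints gives (13). ∎

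### 5.2 A well conditioned minimal basis

Let $d\in\{3,4\}$, $K=K_d\otimes I_n$ and $\Lambda=\Lambda_d\otimes I_n$.

**Proposition 1.** *Let $J=J_0+\lambda J_1$ be a $(\nu+n)\times\nu$ pencil with $\nu<dn$. Suppose that $KZ=QJ$, where $Q$ and $Z$ have orthonormal columns. For $0<\varepsilon\le c$ there is a pencil $J'=J+O(\varepsilon)$ with the following properties.*

1. *$J'$ and $K'=K+Q(J'-J)Z^*$ have full column rank at every $\lambda\in\mathbb C$.*
2. *The left null space of $J'$ has a minimal basis $H$ with $\|H\|\lesssim1$. Its $n$ row degrees differ by at most one and sum to $\nu$.*
3. *The left null space of $K'$ has a minimal basis $\Lambda'=\Lambda+O(\varepsilon)$ of degree $d$. Moreover, $\Lambda'Q=FH$ for a polynomial $F$ with $\|F\|\lesssim1/\varepsilon$.*

*Proof.* Polynomial rows carry the Euclidean norm of their coefficients. The matrices $J_0$ and $J_1$ have orthonormal columns, and $\sigma_{\min}(J(z))\ge\sigma_{\min}(K(z))\gtrsim1$ for all $z\in\mathbb C$.

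The map $y\mapsto yK_d$ is injective on rows of degree at most $d-1$. By a dimension count, it maps them onto the rows of degree at most $d$. Multiplying by powers of $\lambda$ and tensoring with $I_n$ gives the following statement for $K$.

**(S)** If $d-1\le j\le2d$ and $\deg\psi\le j+1$, then $yK=\psi$ has a solution with $\deg y\le j$ and $\|y\|\lesssim\|\psi\|$.

It also holds for $J$, because $yK=\psi Z^*$ implies $(yQ)J=\psi$.

*Step 1: a square Sylvester map.* Write $\nu=kn+b$ with $0\le b<n$, so that $k\le d-1$. Choose $W$ with $n-b$ columns such that $(J_0\;W)$ has orthonormal columns. On the space $\mathcal X$ of rows of degree at most $k$, define
$$Ty=(yJ,\ y(0)W).$$
Its target space $\mathcal Y$ has dimension $(k+2)\nu+n-b=(k+1)(\nu+n)$. So $T$ is square.

Let $z_1,\dots,z_{2d-1}$ be the $(2d-1)$th roots of unity, and let $\Pi_j$ be the orthogonal projector onto the left kernel of $J(z_j)$. The formula for $T$ also makes sense for the rational row $w\Pi_j/(\lambda-z_j)$. We set
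$$\mathcal R_jy=y(z_j),\qquad \mathcal L_jw=T\Big(\frac{w\Pi_j}{\lambda-z_j}\Big)=\big(w\Pi_jJ_1,\ -w\Pi_jW/z_j\big).$$
These maps have bounded norms. We claim that, for every set $\mathcal I$ of $d$ indices,
$$\|y\|\lesssim\sum_{j\in\mathcal I}\|\mathcal R_jy\|,\qquad \|\varphi\|\lesssim\|T^*\varphi\|+\sum_{j\in\mathcal I}\|\mathcal L_j^*\varphi\|.\tag{15}$$

The first inequality is polynomial interpolation. For the second, take $(\psi,\chi)\in\mathcal Y$ and put $\pi=\prod_{j\in\mathcal I}(\lambda-z_j)$. Choose the constant row $y_0$ of least norm with
$$y_0(J_0\;W)=\pi(0)\,(\psi(0),\chi).$$
By (S), solve $y_1J=(\pi\psi-y_0J)/\lambda$ with $\deg y_1\le k+d-1$. Then $\widehat y=y_0+\lambda y_1$ satisfies $\widehat yJ=\pi\psi$ and $\widehat y(0)W=\pi(0)\chi$. In the partial fraction expansion
$$\widehat y/\pi=y+\sum_{j\in\mathcal I}\frac{w_j}{\lambda-z_j}$$
we have $y\in\mathcal X$ and $w_jJ(z_j)=0$. Thus $(\psi,\chi)=Ty+\sum_j\mathcal L_jw_j$, where $y$ and the $w_j$ have norms $O(\|(\psi,\chi)\|)$. Duality gives the second inequality in (15).

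*Step 2: successive corrections.* Let $\theta\le\frac12$ and $\varepsilon_j=\theta^{2j}\varepsilon$. Starting from $T_0=T$, use Lemma 2 to define
$$T_j=T_{j-1}+\varepsilon_j\mathcal L_j\Omega_j\mathcal R_j,\qquad j=1,\dots,2d-1.$$
Put $\widehat T=T_{2d-1}$. Since $\|\widehat T-T_j\|\lesssim\theta^2\varepsilon_j$, for each $j$ one of the following holds identically:
$$\|\mathcal R_jy\|\lesssim\theta\|y\|+\frac{\|\widehat Ty\|}{\theta\varepsilon_j},\qquad \|\mathcal L_j^*\varphi\|\lesssim\theta\|\varphi\|+\frac{\|\widehat T^*\varphi\|}{\theta\varepsilon_j}.$$
The constants here do not depend on $\theta$.

At least $d$ indices share the same alternative. Insert these into the corresponding inequality of (15), using $\|T-\widehat T\|\lesssim\theta^2\varepsilon$ in the second case. Now fix $\theta$ as an absolute constant, small enough to absorb the terms of order $\theta$. Since $\widehat T$ is square, both cases give
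$$\sigma_{\min}(\widehat T)\gtrsim\varepsilon.$$

*Step 3: return to a pencil.* Represent $\Omega_j$ as a matrix acting on rows, and put
$$\Gamma_j=\varepsilon_j\Omega_j\Pi_j,\qquad \Phi(\lambda)=I+\sum_j\frac{\Gamma_j}{\lambda-z_j},$$
$$J'=\Phi J=J+\sum_j\Gamma_jJ_1,\qquad W'=\Phi(0)W.$$
Only the constant coefficient of $J$ has changed, by $O(\varepsilon)$. This proves property 1. By (F1), the columns of $J'$ and of $K'$ are minimal bases.

For $y\in\mathcal X$ we have
$$y\Phi=y'+\sum_j\frac{y(z_j)\Gamma_j}{\lambda-z_j},\qquad y'\in\mathcal X,\quad \|y'-y\|\lesssim\varepsilon\|y\|.$$
Applying the formula for $T$ gives $(yJ',y(0)W')=\widehat Ty'+O(\varepsilon^2\|y\|)$. For $\varepsilon\le c$ we conclude that
$$\|(yJ',\ y(0)W')\|\gtrsim\varepsilon\|y\|\qquad(y\in\mathcal X).\tag{16}$$

*Step 4: the basis $H$.* By dimension counts, the space $\mathcal K=\{y\in\mathcal X:yJ'=0\}$ has dimension at least $n-b$, and
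$$\mathcal H=\{y:\ \deg y\le k+1,\ yJ'=0,\ y(0)W'=0\}\supset\lambda\mathcal K$$
has dimension at least $n$. Choose $n$ orthonormal rows in $\mathcal H$, the first $n-b$ of them in $\lambda\mathcal K$. Divide those first rows by $\lambda$, and call the resulting matrix $H$.

Let $y\in\mathcal H$ and $|z|=1$. The row $\widetilde y=(y-y(z))/(\lambda-z)$ lies in $\mathcal X$ and satisfies
$$\widetilde yJ'=-y(z)J_1,\qquad \widetilde y(0)W'=y(z)W'/z.$$
By (16), $\|y\|\lesssim\|\widetilde y\|+\|y(z)\|\lesssim\|y(z)\|/\varepsilon$. Hence
$$\sigma_{\min}(H(z))\gtrsim\varepsilon\qquad(|z|=1).\tag{17}$$

So $H$ is a basis of the left null space of $J'$. Its degree sum is at most $(n-b)k+b(k+1)=\nu$. By (F2) it is minimal, with exactly these degrees. This proves property 2.

*Step 5: the basis $\Lambda'$.* This correction is the standard one, as in [3, 12]. By (S) with $j=d$ and a Neumann series, $y\mapsto yK'$ has a bounded linear right inverse. Apply it to the rows of $\Lambda K'=O(\varepsilon)$ and subtract the result from $\Lambda$. This gives $\Lambda'=\Lambda+O(\varepsilon)$ of degree $d$ with $\Lambda'K'=0$. Its rows are independent, so it is minimal by (F2).

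Finally, $(\Lambda'Q)J'=\Lambda'K'Z=0$. By (F3), $\Lambda'Q=FH$ with $F$ polynomial, and (17) gives $\|F\|\lesssim1/\varepsilon$. ∎

### 5.3 Proof of Theorem 4

*Part 1.* Take $d=4$. Let $C_P$ be the $5n\times n$ matrix obtained by stacking $A,\dots,E$. Then $P=\Lambda C_P$ and $\det(C_P\;K)=\pm\det P$. In particular, $C_P$ has rank $n$.

Compress $C_P$ into its first $n$ rows by a unitary transformation. Then take an ordered generalized Schur form of the trailing $4n\times4n$ pencil. This yields unitary matrices $(Q\;Q_2)$ and $(Z\;Z_2)$ with $Q_2^*C_P=0$ and
$$(Q\;Q_2)^*K\,(Z\;Z_2)=\begin{pmatrix}J&X\\0&\Sigma\end{pmatrix}.$$
Here $\Sigma$ has order $r_0+r_\infty$, and $\det\Sigma$ is a nonzero multiple of $\lambda^{r_0}$.

Apply Proposition 1 with $\nu=N$, and set $G=HQ^*C_P$. This is a candidate whose grades are the row degrees of $H$. We have $\|G\|\lesssim1$, $\|F\|\lesssim1/\varepsilon$, and
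$$FG=\Lambda'QQ^*C_P=\Lambda'C_P=P+O(\varepsilon).$$
The bound on the column degrees of $F$ follows from (F3).

It remains to find $\det F$. Let $H^+$ be a polynomial right inverse of $H$, and $K^+$ a polynomial left inverse of $K'$. These exist because both matrices have full rank everywhere. The square matrices $(H^+\;J')$ and $\binom{\Lambda'}{K^+}$ are nonsingular at every $\lambda$, so their determinants are nonzero constants. For $\Xi=(QH^+\;K')$,
$$\begin{pmatrix}\Lambda'\\K^+\end{pmatrix}\Xi=\begin{pmatrix}F&0\\ *&I\end{pmatrix},$$
while $\Xi$ is unitarily equivalent to
$$\begin{pmatrix}H^+&J'&X\\0&0&\Sigma\end{pmatrix}.$$
Hence $\det F$ is a nonzero constant multiple of $\det\Sigma$, and $F$ is a cofactor.

*Part 2.* If $N\le n$, then $\mathcal D$ already has the form (2), with all grades equal to one.

Otherwise, change the orthonormal basis $Z_1$ in (1) so that the first $n$ entries of its last $N-n$ columns vanish. Then $\mathcal D=(M_0\;J)$, where $J$ satisfies the hypothesis of Proposition 1 with $d=3$, $\nu=N-n$ and $Q=Q_1$.

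Let $d_i-1$ be the row degrees of $H$. Write $H=\Lambda_{\mathbf d}H_c$ with a constant $N\times N$ matrix $H_c$, so that $\|H_c\|\lesssim1$. For every constant vector $v$,
$$\|v\|\lesssim\|\Lambda'Qv\|=\|F\Lambda_{\mathbf d}H_cv\|\lesssim\|H_cv\|/\varepsilon.$$
Thus $U=H_c^{-1}$ exists and $\|U\|\lesssim1/\varepsilon$.

The columns of $K_{\mathbf d}$ form a minimal basis of the right null space of $\Lambda_{\mathbf d}$, and $\Lambda_{\mathbf d}H_cJ'=0$. By (F3), $H_cJ'=K_{\mathbf d}V'$ with a constant $V'$. This matrix is nonsingular because $J'$ has full column rank. Evaluation at zero gives $\|V'\|\lesssim1$. Therefore
$$(M_0\;J')=U\,\big(H_cM_0\;\;K_{\mathbf d}\big)\begin{pmatrix}I_n&0\\0&V'\end{pmatrix}$$
is the required restoration. ∎

## 6 Concluding remarks

The structure of the quartic linearization can be restored at no cost after one deflation step at zero, but not in general after two. If the eigenvectors are kept, the worst-case norm-wise loss is exactly half of the digits, and the column-wise accuracy sought in [2, 4] can be lost entirely. In the examples of §3 the rank decisions are unambiguous, so a better rank revealing factorization would not help. These results support the choice made in `kvarteig` to continue with unitary transformations of an unstructured pencil.

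Two questions remain open. For general equivalences with unrestricted grades, we have located the worst-case exponent only between $1/2$ and $2/3$. Also, Theorem 4 is an existence result in exact arithmetic with large constants, and we have not analyzed a floating point implementation of its proof.
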